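# A Gaussian Integral Proof of the Generalization Bound for Kernel Regression with Contaminated Markov Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based robust Markov subsampling (KRMS) fits a regularized least squares estimator to a uniformly ergodic Markov chain in which a proportion $\theta$ of the observations remains contaminated. Its main guarantee bounds the excess risk under the clean distribution by $C\ln(2/\delta)n^{-\vartheta q}+48M^2\theta$. We give a short, self-contained proof of this bound, with the same exponent, confidence factor and constant 48. We integrate an exponential inequality for a single function against a Gaussian weight. Because the empirical risk is quadratic, this one integral controls the whole reproducing kernel Hilbert space. The proof needs no uniform deviation theorem, chaining, operator concentration or a priori bound on the norm of the estimator. A separate short calculation gives the consistency and asymptotic normality results for KRMS.

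## 1 Introduction

Subsampling can make kernel regression on a large contaminated dataset both cheaper and more robust. The retained observations, however, may be dependent, and some outliers survive. The paper *Kernel-Based Robust Markov Subsampling for Regularized Nonparametric Regression with Contaminated Data*, cited below as [KRMS], studies this situation. We regard its Theorem 8 as its main theorem, since that result compares the estimator with the uncontaminated regression function.

Existing approaches to bounds of this kind fall into three groups.

(i) Covering arguments split the excess risk into several errors and apply a uniform ratio inequality on a ball of the hypothesis space (Zou et al., 2014; [KRMS]). The proof in [KRMS] uses four propositions and imported deviation inequalities. It also leaves two points open. The radius of the ball is absorbed into the constant without a bound independent of $n$, and its Proposition 5 applies a fixed-function inequality to fitted functions.

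(ii) Localized empirical process arguments give sharp rates. They rely on Talagrand's inequality for independent data (Steinwart et al., 2009) or on chaining for dependent data (Ziemann et al., 2024).

(iii) Integral operator arguments rely on concentration of the empirical covariance operator (Caponnetto & De Vito, 2007; Kachaiev et al., 2026).

We use one Gaussian integral instead. Integrating an exponential inequality against a prior is the PAC-Bayesian method (McAllester, 1998; Zhang, 2006), and Audibert & Catoni (2011) use Gaussian perturbations for least squares. The closest argument we know is that of Flynn (2025), who obtains log-determinant bounds for kernel ridge regression with a fixed design and independent noise. Our scalar inequality is a crude form of Bernstein's inequality for Markov chains (Lezaud, 1998; Paulin, 2015). We prove it with the weighted Cauchy–Schwarz step that appears in Kachaiev (2026, Lemma 3). Our contribution is to combine these ideas so that random design, dependence and contamination are all handled for one fixed function, before any uniformity is needed.

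Section 2 fixes the model, and Section 3 explains the method. Section 4 states the results, and Section 5 concludes. Appendix A contains two lemmas, and Appendix B proves the theorems.

## 2 Preliminaries

### 2.1 Regularized regression with contaminated data

Let $\mathbb X$ be a compact subset of a Euclidean space, and let $\mathcal F$ be the clean distribution on $\mathcal Z=\mathbb X\times[-M,M]$. Its regression function $f_0$ satisfies $|f_0|\le M$. We write $\nu v=\int v\,d\nu$ and $\nu v^2=\int v^2d\nu$. The excess squared-error risk is
$$\mathcal E(f)=\mathcal R_{\mathcal F}(f)-\mathcal R_{\mathcal F}(f_0)=\mathcal F(f-f_0)^2 .$$

The subsample $\mathbb S=\{z_i=(x_i,y_i)\}_{i=1}^n$ has empirical measure $\mathcal P_n$. The estimator is
$$f_{\mathbb S,\lambda}=\arg\min_{f\in\mathcal H}\{\mathcal R_{\mathbb S}(f)+\lambda\|f\|_K^2\},\qquad \mathcal R_{\mathbb S}(f)=\mathcal P_n(f-y)^2 .$$
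We denote by $\bar f$ the function $f$ clipped to $[-M,M]$.

### 2.2 Reproducing kernel Hilbert space

Here $\mathcal H$ is the reproducing kernel Hilbert space of the continuous kernel $K$ used by the estimator, and $\kappa=\sup_xK(x,x)$. The space is separable, and $\|f\|_\infty\le\sqrt\kappa\,\|f\|_K$. Let $\mathcal N(\varepsilon)$ be the least number of sup-norm balls of radius $\varepsilon$ that cover its unit ball. Let $f_\lambda$ attain the regularization error
$$\mathcal D(\lambda)=\min_{f\in\mathcal H}\{\mathcal E(f)+\lambda\|f\|_K^2\}.$$

## 3 Methodology

Put $L(f)=\mathcal R_{\mathbb S}(f)-\mathcal R_{\mathbb S}(f_0)$. For a fixed $f$, it is exponentially unlikely that $L(f)$ is small while $\mathcal E(\bar f)$ is large. To transfer this to a fitted function, we use two facts:
$$\frac{L(f+u)+L(f-u)}2=L(f)+\mathcal P_nu^2,\qquad \mathcal E\big(\overline{f\pm u}\big)\ge\tfrac12\mathcal E(\bar f)-\mathcal Fu^2. \tag{1}$$
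The first is the parallelogram law. The second holds because clipping is 1-Lipschitz and $(a+b)^2\le2a^2+2b^2$.

The correlation between the residuals and $u$ cancels in (1), so it never has to be bounded. A single badly behaved $f$ forces a Gaussian integral over all functions to be large, up to a determinant. Markov's inequality shows that this is improbable.

## 4 Theoretical Results

### 4.1 Generalization bound

The following conditions collect the hypotheses of Theorem 8 in [KRMS], including those in its Section 4.3 and Appendix B.3. Our $\mathcal P$ and $\theta$ are its $\mathcal P'$ and $\theta'$.

**Condition 1.** The sample is a Markov chain on $\mathcal Z$ with transition kernel $\Pi$ and invariant law $\mathcal P=(1-\theta)\mathcal F+\theta\mathcal Q$, where $0\le\theta<1/2$. For some integer $\tau\ge1$,
$$\sup_{z,A}|\Pi^\tau(z,A)-\mathcal P(A)|\le1/8 .$$

Every uniformly ergodic chain has such a $\tau$. The contaminating law $\mathcal Q$ and the initial law are arbitrary.

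**Condition 2.** For some $s>0$, $\ln\mathcal N(\varepsilon)\le c_s\varepsilon^{-s}$ for all $\varepsilon>0$.

**Condition 3.** For some $0<q\le1$, $\mathcal D(\lambda)\le c_q\lambda^q$ for all $\lambda>0$.

**Condition 4.** For the value of $\lambda$ in use, either $\|f_\lambda\|_\infty\le M$, or $\|f_{D,\lambda}\|_\infty\le M$ almost surely. Here $f_{D,\lambda}$ is the estimator computed from a clean sample $D$ of size $n$, that is, one satisfying Condition 1 with $\theta=0$.

**Theorem 1.** *Let $\vartheta=\min\{1/(2-q),\,1/((1+s)q),\,1/q\}$ and $\lambda=n^{-\vartheta}$, and suppose that Conditions 1–4 hold. For every $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal R_{\mathcal F}(\bar f_{\mathbb S,\lambda})-\mathcal R_{\mathcal F}(f_0)\le C\ln(2/\delta)\,n^{-\vartheta q}+48M^2\theta,$$
*where $C$ depends only on $M,\kappa,\tau,s,c_s$ and $c_q$.*

**Remark 1.** [KRMS] makes the standing assumption $|f|\le M$, and its proof applies this to both $f_{\mathbb S,\lambda}$ and $f_{D,\lambda}$ (Propositions 3 and 5 there). Under that assumption, Condition 4 holds and clipping has no effect. Theorem 1 therefore contains its Theorem 8.

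**Remark 2.** Condition 4 cannot be dropped. Take $\mathbb X=[0,1]$, $K(x,x')=xx'$, $M=1$ and $\theta=1/100$. Let $\mathcal F$ and $\mathcal Q$ be point masses at $(\theta,1)$ and $(1,0)$, and sample independently. Conditions 1–3 hold with $q=1$. The fitted slope tends to $(1-\theta)/(1+\theta-\theta^2)\in(0,1)$, so the limiting excess risk exceeds $(1-\theta)^2>48\theta$.

### 4.2 Asymptotic properties of the estimator

For completeness we also recover Theorems 3–7 of [KRMS]. They are not needed for Theorem 1, and the responses may now be unbounded.

**Condition 5.** The inputs form a stationary uniformly ergodic chain, and $y_i=f_{\mathcal P}(x_i)+\epsilon_i$. The errors are i.i.d. and independent of the inputs, with mean zero and variance $\sigma^2$.

**Condition 6.** $K(x,x')=\sum_{k\ge0}\lambda_k\phi_k(x)\phi_k(x')$, where $\lambda_k=e^{-k^2\omega^2/2}$ and $\omega>0$ is fixed. The $\phi_k$ are uniformly bounded and orthonormal in $L^2(\mathcal P)$, and $f_{\mathcal P}=\sum_ka_k\phi_k$. One of the following holds:

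- (I) $\sum_ka_k^2/\lambda_k<\infty$ and $\lambda\asymp d_n/n$, where $d_n=(\ln n)^{1/2}$.
- (II) $\sum_kk^{2m}a_k^2<\infty$ for some $m\ge1$, and $(-\ln\lambda)^{1/2}/\omega\asymp d_n$, where $d_n=n^{1/(2m+1)}$.

This is the spectral form in which the proofs of [KRMS] use their smoothness conditions and the standardized symmetric periodic Gaussian kernel. Put $\|f\|_0^2=\mathcal Pf^2$ and $\|f\|_\lambda^2=\|f\|_0^2+\lambda\|f\|_K^2$, and define
$$r_k=\frac{\lambda_k}{\lambda_k+\lambda},\qquad f^*=\sum_kr_ka_k\phi_k,\qquad R_\lambda(x,x')=\sum_kr_k\phi_k(x)\phi_k(x').$$

**Theorem 2.** *Under Conditions 5 and 6,*
$$\|f_{\mathbb S,\lambda}-f_{\mathcal P}\|_0^2=O_p\Big(\frac{d_n}n\Big),\qquad \Big\|f_{\mathbb S,\lambda}-f^*-\frac1n\sum_{i=1}^n\epsilon_iR_\lambda(x_i,\cdot)\Big\|_\lambda^2=O_p\Big(\frac{d_n^2}{n^2}\Big).$$
*If also $\sigma^2d_n^{-1}\sum_kr_k^2\phi_k^2(x_0)\to\sigma_{x_0}^2>0$, then $\sqrt{n/d_n}\,\{f_{\mathbb S,\lambda}(x_0)-f^*(x_0)\}$ converges in law to a centered normal variable with variance $\sigma_{x_0}^2$.*

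**Remark 3.** The second estimate is the functional Bahadur representation of [KRMS], written out explicitly. Case (I) gives its Theorems 3, 5 and 6, and case (II) gives its Theorems 4 and 7. Its Theorem 6 is printed with the tuning of case (II). We use the tuning of case (I), as its proof does.

## 5 Conclusion

The generalization bound for KRMS follows from a scalar exponential inequality, a volume comparison and a Gaussian integral. Dependence enters only through $\tau$, and contamination enters only through two moments of the loss of a fixed function. As in [KRMS], the form of the invariant law is a hypothesis on the sampler, and we do not verify it for a particular algorithm.

## A Main Tools

Both lemmas are versions of standard facts. We prove them so that Theorem 1 depends on no cited result.

**Lemma 1.** *Under Condition 1, every measurable $\xi$ with $|\xi|\le1/16$ satisfies*
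$$\mathbb E\exp\Big\{\frac n\tau\big(\mathcal P\xi-\mathcal P_n\xi-16\mathcal P\xi^2\big)\Big\}\le2 .$$

*Proof of Lemma 1.* The measure $|\Pi^\tau(z,\cdot)-\mathcal P|$ has mass at most $1/4$ and is dominated by $\Pi^\tau(z,\cdot)+\mathcal P$. Cauchy–Schwarz therefore gives $(\Pi^\tau v-\mathcal Pv)^2\le\frac14(\Pi^\tau v^2+\mathcal Pv^2)$. Apply this to $v-\mathcal Pv$ and integrate to obtain
$$\mathcal P(\Pi^\tau v)^2\le\tfrac12\mathcal Pv^2+\tfrac12(\mathcal Pv)^2. \tag{2}$$

Put $h=\mathcal P\xi-\xi-16\mathcal P\xi^2$. Then $h\le1/8$, $\mathcal Ph=-16\mathcal P\xi^2$ and $\mathcal Ph^2\le2\mathcal P\xi^2$. The weight $w=2e^{-2h}-1\ge1-4h\ge1/2$ satisfies
$$\mathcal P(1/w)\le\mathcal P(1+4h+32h^2)\le1.$$
Hence $(\mathcal Pv)^2\le\mathcal P(wv^2)$ by Cauchy–Schwarz, and (2) gives $\mathcal P(\Pi^\tau v)^2\le\mathcal P(e^{-2h}v^2)$. In other words, $v\mapsto\Pi^\tau(e^hv)$ is a contraction of $L^2(\mathcal P)$.

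The nonnegative iterates $v_0=1$, $v_{k+1}=\Pi^\tau(e^hv_k)$ thus satisfy $\mathcal Pv_k\le1$. By Condition 1,
$$\|v_{k+1}\|_\infty\le e^{1/8}\big(1+\|v_k\|_\infty/8\big),$$
so $\|v_k\|_\infty\le3/2$ by induction.

Let $S_j$ be the sum of $h(z_i)$ over $i\le n$ with $i\equiv j\pmod\tau$, for $1\le j\le\tau$. If it has $k+1$ terms, the Markov property gives $\mathbb Ee^{S_j}=\mathbb E(e^hv_k)(z_j)\le\frac32e^{1/8}<2$. An empty sum gives 1. By convexity,
$$\mathbb E\exp\Big(\frac1\tau\sum_jS_j\Big)\le\frac1\tau\sum_j\mathbb Ee^{S_j}\le2.\qquad\square$$

**Lemma 2.** *Suppose that Condition 2 holds, and put $\rho=\min\{1,s/2\}$. Let $V\subset\mathcal H$ be a finite-dimensional subspace and $\nu$ a probability measure on $\mathbb X$. Let $T$ be the symmetric operator on $V$ with $\langle Tu,u\rangle_K=\nu u^2$. Then*
$$\ln\det(I+T/\lambda)\le C_0\lambda^{-\rho}\quad\text{for all }\lambda>0,$$
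*where $C_0$ depends only on $\kappa$, $s$ and $c_s$.*

*Proof of Lemma 2.* Let $e_j$ be an orthonormal eigenbasis with eigenvalues $\mu_j$. Bessel's inequality gives $\sum_je_j(x)^2\le K(x,x)$, so $\sum_j\mu_j\le\kappa$. Since $\ln(1+a)\le a$, this settles the case $s\ge2$.

For $s<2$, let $k(t)$ count the eigenvalues that are at least $t$. In the span of their eigenvectors, the $L^2(\nu)$ ball of radius $\sqrt t$ lies inside the unit ball of $\mathcal H$. Comparing volumes in this span gives $2^{k(t)}\le\mathcal N(\sqrt t/2)$, so $k(t)\le2^{s+1}c_st^{-s/2}$. Therefore
$$\sum_j\ln\Big(1+\frac{\mu_j}\lambda\Big)=\int_0^\infty\frac{k(t)}{\lambda+t}\,dt\le2^{s+1}c_s\lambda^{-s/2}\int_0^\infty\frac{t^{-s/2}}{1+t}\,dt,$$
and the last integral is finite. $\square$

## B Proofs of Theoretical Results

### B.1 Proof of the generalization bound

*Proof of Theorem 1.* Dividing the responses and all functions by $2M$, we may assume $M=1/2$. This leaves $\lambda$ unchanged and only rescales $c_q$. Put $N=n/(320\tau)$.

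**Step 1: one function.** Let $\ell_f=(f-y)^2-(f_0-y)^2$, so that $L(f)=\mathcal P_n\ell_f$ and $\mathcal E(f)=\mathcal F\ell_f$. Put $B_f=\max\{1,(\|f\|_\infty+\frac12)^2\}$. Then $|\ell_f|\le B_f$ and $\ell_f^2\le4B_f(f-f_0)^2$, so
$$|\mathcal P\ell_f-(1-\theta)\mathcal E(f)|\le B_f\theta,\qquad \frac{\mathcal P\ell_f^2}{20B_f}\le\frac{(1-\theta)\mathcal E(f)+B_f\theta}5 .$$
Lemma 1 with $\xi=\pm\ell_f/(320B_f)$ reads
$$\mathbb E\exp\Big[\frac N{B_f}\Big\{\pm\big(\mathcal P\ell_f-L(f)\big)-\frac{\mathcal P\ell_f^2}{20B_f}\Big\}\Big]\le2 .$$
Apply the plus sign to $\bar f$, noting that $B_{\bar f}=1$, $L(\bar f)\le L(f)$ and $1-\theta\ge1/2$. Apply the minus sign to $g$. For all fixed $f,g\in\mathcal H$ we obtain
$$\mathbb E\exp\big[N\{\tfrac25\mathcal E(\bar f)-L(f)-\tfrac65\theta\}\big]\le2, \tag{3}$$
$$\mathbb E\exp\big[(N/B_g)\{L(g)-\tfrac65\mathcal E(g)-\tfrac65B_g\theta\}\big]\le2. \tag{4}$$

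**Step 2: all functions.** Fix any $\lambda,t>0$. We claim that, with probability at least $1-2e^{-t}$,
$$G(f):=\tfrac15\mathcal E(\bar f)-L(f)-\lambda\|f\|_K^2-\tfrac65\theta\ \le\ \frac{C_0\lambda^{-\rho}+t}N\qquad\text{for all }f\in\mathcal H. \tag{5}$$

Let $V\subset\mathcal H$ be a finite-dimensional subspace, equipped with Lebesgue measure. Put
$$\Phi(f)=G(f)+\tfrac15\mathcal E(\bar f),\qquad W=\frac{\int_Ve^{N\Phi(u)}\,du}{\int_Ve^{-N\lambda\|u\|_K^2}\,du}.$$
By (3) and Tonelli's theorem, $\mathbb EW\le2$.

Let $T$ be the operator of Lemma 2 for the input marginal of $(\mathcal P_n+\mathcal F)/2$. By (1) and the parallelogram law in $\mathcal H$, all $f,u\in V$ satisfy
$$\frac{\Phi(f+u)+\Phi(f-u)}2\ \ge\ G(f)-\lambda\|u\|_K^2-\mathcal P_nu^2-\mathcal Fu^2\ =\ G(f)-\langle(\lambda I+2T)u,u\rangle_K .$$
The numerator of $W$ equals $\int_V\frac12\{e^{N\Phi(f+u)}+e^{N\Phi(f-u)}\}\,du$. Convexity of the exponential and the Gaussian integral formula now give, for every sample and every $f\in V$,
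$$W\ \ge\ e^{NG(f)}\det(I+2T/\lambda)^{-1/2}\ \ge\ \exp\{NG(f)-C_0\lambda^{-\rho}\}.$$
The last step uses $1+2a\le(1+a)^2$ and Lemma 2.

By Markov's inequality, $W\le e^t$ with probability at least $1-2e^{-t}$. This proves (5) on $V$. Now take increasing subspaces whose union is dense in $\mathcal H$. The events that (5) holds on them decrease, and $G$ is continuous, so (5) holds on $\mathcal H$.

**Step 3: the estimator.** Write $\hat f=f_{\mathbb S,\lambda}$ and fix $g\in\mathcal H$. By minimality and (4), with probability at least $1-2e^{-t}$,
$$L(\hat f)+\lambda\|\hat f\|_K^2\le L(g)+\lambda\|g\|_K^2\le\tfrac65\mathcal E(g)+\lambda\|g\|_K^2+\tfrac65B_g\theta+B_gt/N .$$
Add (5), taken at $\hat f$ with $\lambda/2$ in place of $\lambda$, and multiply by 5. With probability at least $1-4e^{-t}$,
$$\mathcal E(\bar f_{\mathbb S,\lambda})+\lambda\|\hat f\|_K^2\le6\{\mathcal E(g)+\lambda\|g\|_K^2\}+6(1+B_g)\theta+\frac{10(C_0\lambda^{-\rho}+B_gt)}N. \tag{6}$$

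Now let $\lambda=n^{-\vartheta}\le1$. If $q\le1/2$, then $q+\rho\le q+1\le2-q$. If $q\ge1/2$, then $q+\rho\le q+s/2\le(1+s)q$. Thus $q+\rho\le1/\vartheta$. Since also $\vartheta\le1$,
$$\lambda^{-\rho}/n\le\lambda^q,\qquad 1/n\le\lambda. \tag{7}$$

It suffices to find a fixed $g$ with $\|g\|_\infty\le1/2$ and $\mathcal E(g)+\lambda\|g\|_K^2=O(\lambda^q)$. For such a $g$ we have $B_g=1$, and (6) with $t=\ln(4/\delta)$ gives
$$\mathcal E(\bar f_{\mathbb S,\lambda})\le C\ln(2/\delta)\lambda^q+12\theta.$$
This is the theorem, since $12=48M^2$.

Under the first alternative of Condition 4, take $g=f_\lambda$. Under the second, apply (6) to the clean sample $D$, with $\theta=0$, $t=2$ and comparator $f_\lambda$. Condition 3 gives $\|f_\lambda\|_\infty^2\le\kappa c_q\lambda^{q-1}$, so the right side of (6) is $O(\lambda^q)$ by (7). Because $4e^{-2}<1$, some realization of $f_{D,\lambda}$ satisfies this inequality and is bounded by $1/2$. Take that realization as $g$. $\square$

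### B.2 Proof of the asymptotic properties

We use the rescaled normal equation familiar from Hsu et al. (2014). Deriving pointwise normality from a functional Bahadur representation follows Shang & Cheng (2013).

*Proof of Theorem 2.* Write $d=d_n$, so that $d^2/n\to0$, and put $b=f_{\mathcal P}-f^*$. We first check that
$$\sum_kr_k=O(d),\qquad \|b\|_0^2=\sum_k(1-r_k)^2a_k^2=O(d/n). \tag{8}$$
Let $k_\lambda=(-\ln\lambda)^{1/2}/\omega\asymp d$. For $k\ge2k_\lambda$ we have $r_k\le\lambda_k/\lambda\le e^{-k^2\omega^2/4}$, which gives the first estimate. In case (I), the second follows from $(1-r_k)^2\le\lambda/\lambda_k$. In case (II), $(1-r_k)^2\le\lambda$ for $k\le k_\lambda$, so $\|b\|_0^2=O(\lambda+k_\lambda^{-2m})=O(d/n)$.

Let $\psi(x)=(\sqrt{r_k}\,\phi_k(x))_k\in\ell^2$, so that $\sup_x\|\psi(x)\|^2=O(d)$. The map $v\mapsto\langle v,\psi\rangle$ is an isometry from $\ell^2$ onto $(\mathcal H,\|\cdot\|_\lambda)$. Write $f_{\mathbb S,\lambda}-f^*=\langle v,\psi\rangle$. For all $h\in\mathcal H$,
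$$\mathcal P_n\{(y-f_{\mathbb S,\lambda})h\}=\lambda\langle f_{\mathbb S,\lambda},h\rangle_K,\qquad \mathcal P(bh)=\lambda\langle f^*,h\rangle_K .$$
Subtracting gives $(I+\Delta)v=U+U'$, where
$$\Delta=(\mathcal P_n-\mathcal P)(\psi\otimes\psi),\qquad U=\frac1n\sum_i\epsilon_i\psi(x_i),\qquad U'=(\mathcal P_n-\mathcal P)(b\psi).$$

By (2) for the input chain, autocorrelations at lag $j$ are at most $2^{-\lfloor j/\tau\rfloor/2}$ in absolute value. Summing over lags and coordinates gives $\mathbb E\|(\mathcal P_n-\mathcal P)w\|^2=O(\mathcal P\|w\|^2/n)$ for every deterministic Hilbert-valued function $w$. Hence
$$\mathbb E\|\Delta\|_{\rm HS}^2=O(d^2/n)\to0,\qquad \mathbb E\|U'\|^2=O(d^2/n^2).$$
Given the inputs, $U$ is centered with covariance $\sigma^2\Sigma/n$, where $\Sigma=\mathcal P_n(\psi\otimes\psi)=\operatorname{diag}(r_k)+\Delta$. Therefore $\mathbb E\|U\|^2=O(d/n)$ and
$$\mathbb E(\|\Delta U\|^2\mid x_1,\dots,x_n)\le\frac{\sigma^2}n(1+\|\Delta\|)\|\Delta\|_{\rm HS}^2=O_p(d^2/n^2).$$
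It follows that
$$\|v-U\|=\|(I+\Delta)^{-1}(U'-\Delta U)\|=O_p(d/n).$$
This is the Bahadur representation. Together with the bound on $U$ and (8), it also gives the consistency rate.

At $x_0$, the remainder multiplied by $\sqrt{n/d}$ is $O_p(d/\sqrt n)=o_p(1)$. The scaled leading term is $\sum_ic_i\epsilon_i$, where $c_i=R_\lambda(x_i,x_0)/\sqrt{nd}$. These weights satisfy $\max_i|c_i|=O(\sqrt{d/n})\to0$ and
$$\sigma^2\sum_ic_i^2=\frac{\sigma^2}d\langle\Sigma\psi(x_0),\psi(x_0)\rangle=\frac{\sigma^2}d\sum_kr_k^2\phi_k^2(x_0)+O(\|\Delta\|)\xrightarrow{p}\sigma_{x_0}^2 .$$
The errors are i.i.d. with finite variance, so Lindeberg's theorem applies conditionally on the inputs and gives the normal limit. $\square$
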